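# CONVERGENCE TOLERANCES AND MULTIPLE EIGENVALUES IN AN IMPLICITLY RESTARTED ARNOLDI ITERATION WITH GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single vector Arnoldi iteration relies on errors to find more than one copy of an eigenvalue. We ask how small its convergence tolerance $\eta$ must be if it is not to stop before the last copy arrives. Each step is assumed to commit independent Gaussian errors of size $\delta$, and operations on the projected matrix are taken to be exact. For a symmetric matrix, suppose that $r$ of the $m$ copies of a wanted eigenvalue have been found. We show that their Ritz estimates cannot fall below $\delta\chi$, up to lower order terms, where $\chi$ is asymptotically chi distributed with $m-r$ degrees of freedom. This holds for the largest eigenvalue with any number of shifts, and for the other wanted eigenvalues when the number of shifts exceeds a bound depending only on the spectral gap. Under that bound, with a gap below the $k$ wanted eigenvalues and $\delta^2\le\eta\le\delta$, the iteration with locking returns all $k$ of them after $O(\log(1/\delta))$ products, except with probability $2k\eta/\delta+O(\delta^{1/5})$. An example shows that the dependence on $\eta/\delta$ cannot be improved.

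**Key words.** Arnoldi method, Lanczos method, multiple eigenvalues, locking, implicit restarting, stopping criteria

**AMS subject classifications.** 65F15, 65G50

## 1. Introduction.

The implicitly restarted Arnoldi iteration (IRA iteration) [16] computes a few eigenvalues of a large matrix $A$ from one starting vector. Lehoucq and Sorensen [11] supplied it with two deflation operations, *locking* and *purging*. They reported that the resulting method finds multiple eigenvalues without a block of starting vectors, provided that the convergence tolerance is small enough.

In exact arithmetic this cannot happen. Neither operation leaves the cyclic subspace of the starting vector, and that subspace contains at most one independent eigenvector for each eigenvalue. The usual explanation is that rounding errors introduce the other eigenvectors and the iteration amplifies them. This explains why a second copy may appear. It does not explain why the iteration should *wait* for it, and runs that stop with a copy missing are well documented [11, §10.2], [12].

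This paper asks what a small Ritz estimate says about the copies that have not yet been found. We work in a model in which every step commits fresh Gaussian errors of size $\delta$ per component. The true residuals then remain of order $\delta$, so it may seem pointless to drive the Ritz estimates any lower. It turns out that an estimate well below $\delta$ is evidence that the eigenspace is complete. The results are as follows.

- Let a real eigenvalue have the same left and right eigenspace, of dimension $m$. Suppose that $r<m$ copies have converged and are separated from the rest of the computation, in a sense made precise in Theorem 3.1. Then the component of their computed residual along the missing copies has norm close to $\delta\chi$. The random variable $\chi$ does not change as the iteration proceeds, and it is nearly chi distributed with $m-r$ degrees of freedom whatever the restarting rule.
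- For symmetric $A$ and exact shifts, the separation is automatic for the largest eigenvalue, when all its copies are wanted. It is also automatic for any other such eigenvalue with gap $\gamma$ if the number of shifts is at least $8\gamma^{-1}\log(32/\gamma)+3$. A tolerance $\eta\le\delta$ then accepts an incomplete set of copies with probability at most $2\sqrt m\,\eta/\delta$, plus a lower order term (Theorem 4.4).
- With that many shifts, a gap below the wanted eigenvalues, and $\delta^2\le\eta\le\delta$, the iteration terminates correctly except with probability $2k\eta/\delta+O(\delta^{1/5})$ (Theorem 5.2). There are matrices for which it fails with probability proportional to $\eta/\delta$, and with probability tending to one when $\eta/\delta\to\infty$ (Theorem 6.1).

The error model is introduced in §2 and the residual is analyzed in §3. Locking and purging are treated in §4 and termination in §5. The example is given in §6. Earlier work is compared with ours in §7.

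We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\mathcal R(X)$ for the range of $X$, and $e_j$ for a canonical basis vector. The $j$th *smallest* singular value of a matrix with at least as many rows as columns is $\sigma_j(\cdot)$. It is infinite if there are fewer than $j$ columns. Vectors are padded with zeros when their lengths differ, and $M-\lambda$ means that $\lambda$ is subtracted from the diagonal of $M$, which may be rectangular.

## 2. The Arnoldi factorization with errors.

Let $A\in\mathbf R^{n\times n}$ with $\|A\|\le1$. Let $W_t=[v_1,\dots,v_t]$ hold all the Arnoldi vectors generated so far. A restart retains only some linear combinations of them. The working basis at step $t$ is therefore $V=W_tQ_t$, where $Q_t$ has $j_t<n$ orthonormal columns, the last of which is $e_t$, and

$$\mathcal R(Q_t)\subset\mathcal R(Q_{t-1})+\operatorname{span}\{e_t\}.$$

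A *restarting rule* is any choice of $Q_t$ as a measurable function of the coefficients computed before step $t$. An iteration that has stopped is regarded as continuing under some such rule.

Let $g_t\in\mathbf R^n$ and $f_t=(f_t',f_t'')\in\mathbf R^{j_t}\times\mathbf R$ be independent standard Gaussian vectors.

ALGORITHM 2.1 (step $t$).

1. $w\leftarrow Av_t+\delta g_t$;
2. $c^\circ\leftarrow V^\dagger w$; $\ \beta^\circ\leftarrow\|w-Vc^\circ\|$;
3. $c_t\leftarrow c^\circ+\delta\beta^\circ f_t'$; $\ \beta_t\leftarrow\beta^\circ\exp(\delta f_t'')$;
4. $v_{t+1}\leftarrow(w-Vc_t)/\beta_t$.

For $t=0$ the matrix $V$ is empty and $w=g_0$, which gives a random starting vector. Line 3 represents an orthogonalization that has been repeated until it is correct to working accuracy. Almost surely every $\beta_t$ is positive. Random terms of this kind were used by Simon [15] to simulate rounding errors in the Lanczos process. They are a model, and we make no claim about a particular floating point arithmetic.

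Let $B_t$ be the $(t+1)\times t$ Hessenberg matrix whose $s$th column is $(Q_sc_s,\beta_s,0,\dots,0)$, and let $G_t=[g_1,\dots,g_t]$. Then

$$AW_t+\delta G_t=W_{t+1}B_t. \tag{2.1}$$

Collecting all cycles in one matrix in this way follows Eiermann and Ernst [6]. The columns of $W_t$ need not be orthogonal, or even independent.

We consider at most $N$ steps and fix a number $L\ge\max\{16,\,n,\,N+1,\,\log(1/\delta)\}$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean that $\|a\|\le L^Cb$ for an absolute constant $C$. *Throughout, $L^{C_0}\delta\le1$ for a sufficiently large absolute constant $C_0$.* A standard Gaussian vector of dimension at most $L$ has norm above $L$ with probability at most $\exp(-(L-\sqrt L)^2/2)\le e^{-4L}$. Hence any $3L$ such vectors all have norm at most $L$, except with probability $\delta$.

LEMMA 2.2. *Suppose that $\|g_s\|,\|f_s\|\le L$ for $s\le t\le N$. Then for $1\le s\le t$, with $V=W_sQ_s$, the Gram matrix of $[V\ \ v_{s+1}]$ is $I+\tilde O(\delta)$, and*

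$$c_s=V^TAv_s+\tilde O(\delta),\qquad \beta_s=\|(I-VV^T)Av_s\|+\tilde O(\delta)\le2 .$$

*Moreover $W_{t+1}$, $B_t$, $G_t$, and $\beta_0$ are $\tilde O(1)$.*

*Proof.* We have $v_{s+1}=\exp(-\delta f_s'')(q-\delta Vf_s')$, where $q$ is a unit vector orthogonal to $V$. A step thus adds $O(\delta L)$ to the norm of the error in the Gram matrix, and a restart does not increase that norm. The other assertions follow from $V^\dagger=V^T+\tilde O(\delta)$. □

## 3. The residual of an incomplete eigenspace.

Let $\lambda$ be real, and let $Z\in\mathbf R^{n\times m}$ have orthonormal columns with

$$AZ=\lambda Z,\qquad A^TZ=\lambda Z.$$

The matrix $A$ need not be symmetric in this section. Put $M_t=B_t-\lambda$. Equation (2.1) gives

$$Z^TW_{t+1}M_t=\delta Z^TG_t. \tag{3.1}$$

THEOREM 3.1. *Fix a restarting rule and an integer $1\le r<m$. On a possibly enlarged probability space there is a random variable $\chi$, whose law is within $\tilde O(\delta^{1/4})$ in total variation of the chi distribution with $m-r$ degrees of freedom, such that the following holds with probability at least $1-\delta$.*

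*Let $t\le N$, let $Y\in\mathbf R^{t\times r}$ have orthonormal columns, let $X=W_tY$, and suppose that*

$$\|M_tY\|\le\tfrac12\delta^{1/4},\qquad \sigma_1(Z^TX)\ge1/L,\qquad \sigma_{r+1}(M_t)\ge1/L. \tag{3.2}$$

*Let $P$ be the orthogonal projector onto $\mathcal R(Z)\cap\mathcal R(X)^\perp$. Then for every $\Theta\in\mathbf R^{r\times r}$ and every upper triangular $E$ with $\|E\|\le L\delta$, the matrix $R=W_{t+1}(B_t-E)Y-X\Theta$ satisfies*

$$\|PR\|=\delta\bigl(\chi+\tilde O(\delta^{1/4})\bigr). \tag{3.3}$$

Three comments may help in reading the theorem.

1. The matrix $R$ is the residual that the iteration infers from its coefficients. The term $E$ allows for coefficients that are ignored, as they are in the Lanczos process.
2. The first two conditions in (3.2) say that $r$ copies have been found. The third says that no further copy is present and none has been thrown away. It is verified in §4.
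3. For unlocked Ritz vectors, $R=v_{t+1}b^T$, where $b$ holds the Ritz estimates up to sign. Then (3.3) reads $\|Pv_{t+1}\|\,\|b\|\approx\delta\chi$. As the estimates decrease, the missing copies grow in inverse proportion. Since $\|Pv_{t+1}\|$ cannot exceed $\|v_{t+1}\|\approx1$, the estimates must stall.

It is easy to see that $PR\approx\delta PG_tY$. The difficulty is that $P$ and $Y$ depend on $G_t$ through every restart. Indeed, once the estimates stall, the errors along the missing copies govern the iteration. We therefore examine an earlier step, at which $Y$ is essentially determined but those errors have had almost no influence.

*Proof.* Put $\epsilon=\delta^{1/4}$.

*Choice of the step.* Let $h_s\in\mathbf R^{s+1}$ be further independent standard Gaussian vectors. With $V=W_sQ_s$, define

$$\hat b_s=\bigl(Q_sV^TAv_s,\ \|(I-VV^T)Av_s\|\bigr)+\delta^{1/2}h_s .$$

This is a blurred forecast of column $s$ of $B_s$, and it does not involve $g_s$. Let $\hat M_s$ be the matrix obtained from $M_s$ by using $\hat b_s$ in place of that column. Let $\tau$ be the first $s$ with $\sigma_r(\hat M_s)\le\epsilon$.

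Let $\mathcal G$ be the event that all $g_s,f_s,h_s$ with $s\le N$ have norm at most $L$. Its probability is at least $1-\delta$. By Lemma 2.2, $\hat M_s=M_s+\tilde O(\delta^{1/2})$ on $\mathcal G$. So on $\mathcal G\cap\{\tau\le N\}$ we have

$$\sigma_r(M_{\tau-1})\ge\epsilon/2,\qquad \sigma_{r-1}(M_{\tau-1})\le\sigma_r(\hat M_\tau)\le\epsilon. \tag{3.4}$$

The second relation is singular value interlacing, and it is not needed when $r=1$.

Let $Y'$ hold right singular vectors for the $r-1$ smallest singular values of $M_{\tau-1}$. Let $U\in\mathbf R^{\tau\times r}$ hold the corresponding left singular vectors and the left null vector. In the span of the $r$ smallest right singular vectors of $\hat M_\tau$, choose a unit vector $y$ orthogonal to $Y'$. Let $\Pi$ be the orthogonal projector onto $\mathcal R(Z)\cap\mathcal R(W_\tau U)^\perp$. Its rank is $m-r$ almost surely, because $W_\tau$ has a conditional density, computed below. Define

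$$x=\Pi G_\tau y,\qquad \chi=\|x\|.$$

If $\tau>N$, let $\chi$ be an independent chi variable with $m-r$ degrees of freedom. From $\Pi W_\tau U=0$, (3.1), and (3.4) we obtain

$$\Pi G_\tau Y'=0,\qquad \|\Pi W_\tau\|\le2\delta\|G_\tau\|/\epsilon\lesssim\delta^{3/4}. \tag{3.5}$$

*The conditional density.* Fix $t$, and condition on the coefficients of steps $0,\dots,t-1$ and on $\hat b_1,\dots,\hat b_t$. These data determine $Q_1,\dots,Q_t$ and the event $\tau=t$. On that event they also determine $Y'$, $U$, and $y$.

At step $s$ let $d_s$ be the distance from $v_{s+1}$ to $\mathcal R(V)$. Algorithm 2.1 gives $\beta^\circ=\beta_sd_s$ and

$$f_s'=-\frac{V^\dagger v_{s+1}}{\delta d_s},\qquad f_s''=-\frac{\log d_s}{\delta}. \tag{3.6}$$

Given $w$ and the past, the density of $(c_s,\beta_s)$ is a constant multiple of $(\beta^\circ)^{-j_s}\beta_s^{-1}\exp(-\|f_s\|^2/2)$. The substitution $w=Vc_s+\beta_sv_{s+1}$ has Jacobian $\beta_s^n$. Multiplying over the steps, the conditional density of $(W_t,g_t)$ is proportional to $\exp(-\|G_t\|_F^2/2)\,\Lambda$, where

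$$\Lambda=e^{-\beta_0^2\|v_1\|^2/2}\prod_{s=0}^{t-1}d_s^{-j_s}e^{-\|f_s\|^2/2}\prod_{s=1}^te^{-\|h_s\|^2/2}.$$

Here $g_0,\dots,g_{t-1}$, $f_s$, and $h_s$ are regarded as functions of $W_t$ and the data. By (3.6), $d_s$ and $f_s$ depend on $W_t$ only through $W_t^TW_t$.

*The law of $\chi$.* Suppose that the data satisfy $\tau=t$ and (3.4). Let $\bar y$ be the first $t-1$ entries of $y$. Since $\bar y\perp Y'$, there is a vector $u\perp U$ with $M_{t-1}^Tu=\bar y$ and $\|u\|\le2/\epsilon$. For $a\in\mathcal R(\Pi)$ consider the translation

$$W_t\mapsto W_t+\delta au^T,\qquad g_t\mapsto g_t+(e_t^Ty)\,a .$$

It fixes $W_tU$, and hence $\Pi$. Because $Aa=\lambda a$, equation (2.1) shows that it takes $G_t$ to $G_t+ay^T$, and so $x$ to $x+a$.

For each value of $W_tU$, these translations partition the remaining variables into parallel planes with coordinate $x$. On a plane, $\|G_t\|_F^2-\|x\|^2$ is constant. By Fubini's theorem, the density of $x$ given the plane is proportional to $e^{-\|x\|^2/2}\Lambda$.

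Call a point *good* if the vectors $g_s,f_s,h_s$ that occur above have norm at most $L$. A good point has $\|x\|\le L^2$. Translate it by any $a$ with $\|a\|\le2L^2$. The change in $W_t$ is $\tilde O(\delta^{3/4})$, so each $h_s$ changes by $\tilde O(\delta^{1/4})$. The change in $W_t^TW_t$ is

$$\delta(\Pi W_t)^Tau^T+\delta ua^T\Pi W_t+\delta^2\|a\|^2uu^T=\tilde O(\delta^{3/2})$$

by (3.5). Lemma 2.2 and (3.6) then show that each $f_s$ changes by $\tilde O(\delta^{1/2})$, while $d_s$ and $\|v_1\|^2$ change by $\tilde O(\delta^{3/2})$.

Thus, on a plane containing a good point, $\log\Lambda$ varies by $\tilde O(\epsilon)$ over the ball $\|x\|\le L^2$. This ball has standard Gaussian measure at least $1-\delta$. Let $\nu$ denote the chi distribution with $m-r$ degrees of freedom. For every Borel set $I$, the conditional probability that the point is good and $\|x\|\in I$ is at most $(1+\tilde O(\epsilon))\nu(I)$.

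Integrate over the planes and the data, sum over the disjoint events $\tau=t$, and add the contributions of $\tau>N$ and of the complement of $\mathcal G$. The result is $\Pr(\chi\in I)\le\nu(I)+\tilde O(\epsilon)$ for all $I$. This is the total variation bound.

*Later steps.* Assume $\mathcal G$ and (3.2). Then $\sigma_r(\hat M_t)\le\epsilon$, so $\tau\le t$. Put $Y_\tau=[Y'\ \ y]$. The first $\tau$ columns of $M_t$ are those of $M_\tau$, so $\|M_tY_\tau\|\lesssim\epsilon$. Since $\sigma_{r+1}(M_t)\ge1/L$, both $Y$ and $Y_\tau$ lie within $\tilde O(\epsilon)$ of the span of the $r$ smallest right singular vectors of $M_t$. Hence

$$Y=Y_\tau\Omega+\tilde O(\epsilon)$$

with $\Omega$ orthogonal. By (3.5), $\Pi X=\tilde O(\epsilon)$. The projectors $P$ and $\Pi$ have equal rank and ranges in $\mathcal R(Z)$, and $\sigma_1(Z^TX)\ge1/L$. It follows that $P=\Pi+\tilde O(\epsilon)$.

Now $PA=\lambda P$ and $PX=0$, so (2.1) gives

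$$PR=\delta PG_tY-PW_{t+1}EY=\delta\,\Pi G_\tau Y_\tau\Omega-\Pi W_{t+1}EY_\tau\Omega+\tilde O(\delta\epsilon).$$

As $E$ is upper triangular, $EY_\tau$ vanishes below row $\tau$. The second term is therefore $\tilde O(\delta^{7/4})$ by (3.5). Finally, $\Pi G_\tau Y_\tau=[0\ \ x]$ has norm $\chi$. □

## 4. Locking and purging.

From now on $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The $k$ largest are wanted, $p\ge1$ exact shifts are applied in each cycle, and $k+p<n$.

**4.1. The iteration.** We use the form of the IRA iteration in which the projected matrix is diagonalized at each restart [17, 19]. Applying exact shifts and purging are then the same operation. Locking sets a small Ritz estimate to zero and changes nothing else. The operations on $H$ and $b$, and the products $VU$, are taken to be exact.

ALGORITHM 4.1. Start with $V,H,b$ empty and $v=v_1$, and repeat the following cycle.

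1. Until $V$ has $k+p$ columns: set $V\leftarrow[V\ \ v]$; obtain $c$, $\beta$, and a new $v$ from Algorithm 2.1; with $\alpha$ the last entry of $c$, set
$$H\leftarrow\begin{bmatrix}H&b\\ b^T&\alpha\end{bmatrix},\qquad b\leftarrow(0,\dots,0,\beta)^T.$$
2. Compute $H=U\Theta U^T$ with $\theta_1\ge\dots\ge\theta_{k+p}$, leaving the locked columns unchanged except for their order. Set $V\leftarrow VU$, $H\leftarrow\Theta$, $b\leftarrow U^Tb$.
3. Discard the last $p$ Ritz values, Ritz vectors, and entries of $b$.
4. Lock each Ritz pair with $|b_i|\le\eta$ by setting $b_i=0$. Stop if $b=0$.

In §§4 and 5 we assume $\eta\le\delta$. The lemmas are stated on the event that $\|g_s\|,\|f_s\|\le L$ for $s\le N$, and they concern the first $N$ steps.

Let $T_t$ be the Hessenberg matrix whose $s$th column is $(Q_s(b,\alpha),\beta_s,0,\dots,0)$, with $b$ and $\alpha$ as used in forming $H$ at step $s$.

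LEMMA 4.2. *At all times $V^TAV-H$ and $AV-VH-vb^T$ are $\tilde O(\delta)$. The matrix $B_t-T_t$ is upper triangular and is $\tilde O(\delta)$.*

*Proof.* Put
$$\Phi^2=\|V^TAV-H\|_F^2+2\|(I-VV^T)AV-vb^T\|_F^2 .$$
Suppose first that all vectors involved are orthonormal and that $\alpha$, $\beta$, and the new $v$ are exact. A step moves the row $v^TAV-b^T$ from the second term into the first, where it occurs twice. It therefore leaves $\Phi$ unchanged, and so does line 2. Line 3 moves an off-diagonal block from the first term into the second and deletes some other blocks, so it does not increase $\Phi$.

In general, Lemma 2.2 allows us to replace the vectors by orthonormal ones at a cost of $\tilde O(\delta)$ in each operation. Locking costs $\tilde O(\eta)$. There are $O(N)$ operations, so $\Phi=\tilde O(\delta)$.

The leading entries of $c$ are $(AV)^Tv+\tilde O(\delta)=b+\tilde O(\delta)$, where $V$ and $v$ are taken before the step. This proves the last assertion. □

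In particular, $\|H\|\le2$ and $\theta_i\le\lambda_i+\tilde O(\delta)$, and each $\theta_i$ is within $|b_i|+\tilde O(\delta)$ of an eigenvalue of $A$. By interlacing, the $i$th largest Ritz value never decreases for $i\le k$.

A Ritz vector has the form $W_ty$, and we call $y$ its *coordinate vector*. The coordinate vectors of the discarded and the retained Ritz vectors together form an orthonormal basis of $\mathbf R^t$. Define

$$S_t=T_t-\sum b\,e_{s+1}y^T,$$

with one term for each Ritz pair locked so far. Here $y$ is its coordinate vector, $s$ is the step at which it was locked, and $b$ is the entry that was set to zero. Then $S_t=B_t+\tilde O(\delta)$. Induction over the operations gives

$$S_tQ=\begin{bmatrix}QH\\ b^T\end{bmatrix}\ \text{ for } V=W_tQ,\qquad S_ty_i=\theta_iy_i+b_ie_{s+1}\ \text{ for a pair discarded at step } s. \tag{4.1}$$

**4.2. The discarded part.** Let $\lambda>\lambda_{k+1}$ be an eigenvalue of multiplicity $m$ whose distance from the other eigenvalues is at least $\gamma\in(0,1]$. Assume $L\ge1/\gamma$, and put $J=(\lambda-\gamma/2,\lambda+\gamma/2)$. Every discarded Ritz value is at most $\lambda_{k+1}+\tilde O(\delta)\le\lambda-\gamma/2$. We shall assume that

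$$\lambda=\lambda_1\qquad\text{or}\qquad p\ge p_0(\gamma)\equiv8\gamma^{-1}\log(32/\gamma)+3. \tag{4.2}$$

When $p\ge p_0(\gamma)$, there is a polynomial $q$ of degree at most $p-1$ with

$$q(0)=1,\qquad |q|\le1\ \text{ and }\ |q'|\le p^2\ \text{ on }[-4,4],\qquad |q(x)|\le\gamma/16\ \text{ for }\gamma/2\le|x|\le4. \tag{4.3}$$

To obtain it, evaluate the Chebyshev polynomial of degree $d=\lceil4\gamma^{-1}\log(32/\gamma)\rceil$ at $(16+\gamma^2/4-2x^2)/(16-\gamma^2/4)$. Divide by the value at $x=0$, which is at least $e^{\gamma d/4}/2$. The bound on $q'$ is Markov's inequality.

LEMMA 4.3. *Assume* (4.2), *and let a cycle end at step $t$.*

(i) *If exactly $r\ge0$ Ritz values lie in $J$, then $\sigma_{r+1}(M_t)\gtrsim1$.*

(ii) *If $p\ge p_0(\gamma)$ and the last $\ell$ cycles ended with no Ritz value in $J$, then $|z^Tv_1|\lesssim4^{-\ell}+\delta$ for every unit eigenvector $z$ of $\lambda$.*

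*Proof.* Let $\mathcal S_j$ be the span of the coordinate vectors discarded in cycle $j$, and let $\mathcal S$ be the sum of these spaces. By (4.1), the compression of $S_t-\lambda$ to $\mathcal S$ is block lower triangular with invertible diagonal blocks. So for $u_0\in\{0,e_1\}$ and any $d_j\in\mathcal S_j$, there are unique $x_j\in\mathcal S_j$ such that

$$u_0+(S_t-\lambda)(x_1+\dots+x_j)=d_1+\dots+d_j+u_j,\qquad u_j\perp\mathcal S_1,\dots,\mathcal S_j .$$

The vector $u_j$ is a combination of the coordinates of the $k$ vectors retained in cycle $j$ and of the next Arnoldi vector. Write $x=\sum x_j$ and $d=\sum d_j$. We claim that

$$\|x\|\lesssim\|d\|\qquad\text{when }u_0=0. \tag{4.4}$$

Assertion (i) follows from this. Add to $\mathcal S$ the coordinate vectors of the $k-r$ retained Ritz values outside $J$. The compression of $S_t-\lambda$ to this subspace of codimension $r$ is block triangular, and its inverse is $\tilde O(1)$. Also $M_t=S_t-\lambda+\tilde O(\delta)$.

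*The case $\lambda=\lambda_1$.* The matrix $F=\lambda-A$ is positive semidefinite. Put $\xi_j=W_tx_j$ and $\zeta_j=\xi_1+\dots+\xi_j$. Then

$$0\le(W_tx)^TF(W_tx)=\sum_j\bigl(2\xi_j^TF\zeta_j-\xi_j^TF\xi_j\bigr).$$

By (2.1), $F\zeta_j=-W_{t+1}(d_1+\dots+d_j+u_j)+\tilde O(\delta\|x\|)$. The vectors $x_j$ and $u_j$ involve different columns of the nearly orthonormal basis of cycle $j$, so $\xi_j^TW_{t+1}u_j=\tilde O(\delta\|x\|^2)$. Lemma 4.2 gives $\xi_j^TF\xi_j\ge\frac\gamma2\|x_j\|^2-\tilde O(\delta\|x\|^2)$. Thus $\gamma\|x\|^2\lesssim\|x\|\|d\|+\delta\|x\|^2$, which proves (4.4).

*The case $p\ge p_0(\gamma)$.* Express vectors in the working basis. Let $\hat H_j$ be the $(k+1)\times k$ matrix $\left[\begin{smallmatrix}H\\ b^T\end{smallmatrix}\right]$ at the end of cycle $j$. We construct a splitting

$$u_j=(\hat H_j-\lambda)a_j+u_j',\qquad a_0=0,\quad u_0'=u_0 .$$

Let $H$ and $\hat H$ be the square and rectangular matrices at the end of line 1 in cycle $j$. Put $q_1(x)=(1-q(x))/x$ and

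$$a=a_{j-1}+q_1(H-\lambda)u_{j-1}' .$$

The vector $H^iu'_{j-1}$ vanishes beyond position $k+1+i$, and $q_1$ has degree at most $p-2$. So the last entry of $a$ is zero, and

$$u_{j-1}=(\hat H-\lambda)a+q(H-\lambda)u_{j-1}' .$$

Pass to the eigenvector basis of $H$, and mark the retained and discarded parts by $R$ and $D$. With $u'=u'_{j-1}$, set

$$w=(\Theta_D-\lambda)^{-1}\bigl(d_j-q(\Theta_D-\lambda)u'_D\bigr).$$

Then $x_j=w-a_D$, and we may take

$$a_j=a_R,\qquad u_j'=\bigl(q(\Theta_R-\lambda)u_R',\ \ b_D^Tw+\tilde O(\eta\|a_j\|)\bigr).$$

The last term comes from locking. Since $\|b_D\|\le2$ and $\|(\Theta_D-\lambda)^{-1}\|\le2/\gamma$, the bounds (4.3) give

$$\|u_j'\|\le\|u_{j-1}'\|+4\|d_j\|/\gamma+\tilde O(\delta\|a_j\|),\qquad \|a\|\le\|a_{j-1}\|+p^2\|u_{j-1}'\| .$$

Summing these inequalities shows that all $u_j'$, $a_j$, and $x_j$ are $\tilde O(\|u_0\|+\|d\|)$. This proves (4.4).

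For (ii), take $u_0=e_1$ and $d=0$. When no Ritz value lies in $J$, the term $\|u'_{j-1}\|$ in the first inequality may be replaced by $\|u'_{j-1}\|/4$. Subtracting the last $a_j$ from $x$ therefore gives a vector $\tilde x=\tilde O(1)$ with $\|e_1+M_t\tilde x\|\lesssim4^{-\ell}+\delta$. Multiply by $z^TW_{t+1}$ and use (3.1). □

**4.3. Locking an incomplete set of copies.** In the next result, a locked pair is counted with the Ritz estimate it had when it was locked.

THEOREM 4.4. *Let $A$ be symmetric, let $\lambda>\lambda_{k+1}$ have multiplicity $m$ and gap $\gamma$, and assume* (4.2) *and $\eta\le\delta$. For each $1\le r<m$ there is a random variable $\chi$, with law as in Theorem 3.1, such that the following holds with probability $1-\tilde O(\delta^{1/4})$. Whenever a cycle ends within $N$ steps with exactly $r$ Ritz values in $J$, the Euclidean norm $\rho$ of their Ritz estimates satisfies*

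$$\rho\ge\delta\bigl(\chi-\tilde O(\delta^{1/4})\bigr). \tag{4.5}$$

*The probability that some cycle ends within $N$ steps with between $1$ and $m-1$ Ritz values in $J$, all of them locked, is at most*

$$2\sqrt m\,\eta/\delta+\tilde O(\delta^{1/4}).$$

*Proof.* Let $Y$ and $\Theta$ hold the coordinate vectors and values of the $r$ Ritz pairs. Put $X=W_tY$ and $R=W_{t+1}T_tY-X\Theta$. By (4.1) and the definition of $S_t$, each column of $R$ is an Arnoldi vector times the corresponding signed estimate. Hence $\|R\|\le(1+\tilde O(\delta))\rho$.

Suppose that $\rho\le\delta^{1/2}$. Each of the $r$ Ritz values is within $\tilde O(\delta^{1/2})$ of an eigenvalue, which must be $\lambda$. So $M_tY$ and $(A-\lambda)X$ are $\tilde O(\delta^{1/2})$, and the gap gives $\sigma_1(Z^TX)\ge1/2$. Together with Lemma 4.3, this verifies (3.2) with $L$ replaced by a fixed power of $L$. Theorem 3.1 with $E=B_t-T_t$ now yields (4.5).

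If $\rho>\delta^{1/2}$, then (4.5) holds unless $\chi>\delta^{-1/2}$. That event has probability $\tilde O(\delta^{1/4})$.

If all $r$ pairs are locked, then $\rho\le\sqrt m\,\eta$, so $\chi\le\omega\equiv\sqrt m\,\eta/\delta+\tilde O(\delta^{1/4})$. A chi variable with $d$ degrees of freedom is at most $\omega$ with probability at most $(0.8\,\omega)^d$. For $\omega\le1/2$ the sum over $d\ge1$ is at most $2\omega$. For $\omega>1/2$ there is nothing to prove. □

## 5. Termination with all copies.

Two possibilities remain. An eigenvalue might be passed over altogether, and the iteration might never stop. The first requires a nearly deficient starting vector.

LEMMA 5.1. *Assume* (4.2). *If Algorithm 4.1 stops with no Ritz value in $J$, then $|z^Tv_1|\le L^{Ck}\delta$ for every unit eigenvector $z$ of $\lambda$, where $C$ is an absolute constant.*

*Proof.* By Lemma 4.3, $\sigma_1(M_t)\gtrsim1$ at the last step. The same then holds at every earlier step. By (4.1) there is a number $\kappa\le1$ with $\kappa\gtrsim1$ such that $\sigma_1\bigl(\left[\begin{smallmatrix}H\\ b^T\end{smallmatrix}\right]-\lambda\bigr)\ge2\kappa$ at all times. Consequently at most one Ritz value is within $\kappa$ of $\lambda$, since two would admit a combination annihilated by $b^T$. If there is one, it has $|b_i|\ge\kappa$.

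At termination $\theta_k<\lambda$. Let $s$ be the first step at which a Ritz value $\theta_*<\lambda$ is locked. Then $\theta_*\le\lambda-\kappa$. The values locked earlier exceed $\lambda+\kappa$ and are never discarded, so their number $l$ is less than $k$. We consider the steps up to $s$.

Regard $H$ as diagonalized after every step, and call the unlocked Ritz values *active*. They are distinct, they have $b_i\neq0$, and they interlace strictly from one step to the next. At step $t$ define

$$\psi(x)=\frac{\prod(x-\theta)}{\beta_1\cdots\beta_t},\qquad \phi_i(x)=\frac{b_i\,\psi(x)}{x-\theta_i},\qquad \mu_i=|b_i\psi'(\theta_i)|=\|\phi(\theta_i)\| .$$

The product is over the active and the discarded values, and $i$ indexes the active values in decreasing order. Initially $\psi=1$. Expanding the characteristic polynomial of the bordered matrix shows that one step gives

$$\beta\psi^+=(x-\alpha)\psi-b^T\phi,\qquad \phi^+=(\phi,\psi), \tag{5.1}$$

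where the second identity holds before the change to the new eigenvector basis.

We first bound $\mu_i$ from below for $i\le k-l$. In the first cycle $\mu_i\ge1$, because $\phi$ has first entry $1$ in the original basis. Afterwards $\theta_1,\dots,\theta_{k-l}$ are the largest zeros of $\psi$. Also $\theta_i<\theta_i^+<\theta_{i-1}$, with $\theta_0=\infty$, and (5.1) gives $\mu_i^+\ge\|\phi(\theta_i^+)\|$. For $x\ge\theta_1$ we have $|\phi_1(x)|\ge\mu_1$. For $x=\omega\theta_i+(1-\omega)\theta_{i-1}$ with $0<\omega<1$ we use an inequality of Erdős and Turán [7]:

$$\frac{|\phi_i(x)|}{\mu_i}+\frac{|\phi_{i-1}(x)|}{\mu_{i-1}}=\omega\frac{h(x)}{h(\theta_i)}+(1-\omega)\frac{h(x)}{h(\theta_{i-1})}\ge1 .$$

Here $h(x)=|\psi(x)/((x-\theta_i)(x-\theta_{i-1}))|$. The inequality follows from the concavity of $\log h$ on the interval and the arithmetic–geometric mean inequality. Therefore

$$1/\mu_i^+\le1/\mu_i+1/\mu_{i-1},\qquad 1/\mu_0\equiv0 .$$

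Discarding changes no $\mu_i$. Locking one value divides each remaining $\mu_i$ by at most $4$ and lowers its index by at most one. By induction $1/\mu_i\le4^l(t+1)^{i+l}$, so $\mu_i\ge(4L)^{-k}$.

Now consider step $s$ just before locking. Here $|\psi'(\theta_*)|\ge(4L)^{-k}/\eta$. Every zero of $\psi$ below $\theta_*$ is farther from $\lambda$ than from $\theta_*$, and fewer than $k$ zeros lie above $\theta_*$. So

$$|\psi(\lambda)|\ge\frac{\kappa}{(4L)^k\eta}\prod_{\theta_i>\theta_*}\frac{|\lambda-\theta_i|}{4}.$$

If some $\theta_i$ is within $\kappa$ of $\lambda$, use $\phi_i(\lambda)$ in place of $\psi(\lambda)$. This replaces the factor $|\lambda-\theta_i|$ by $|b_i|\ge\kappa$. In either case $\|(\phi(\lambda),\psi(\lambda))\|\ge L^{-Ck}/\eta$.

Finally, for $0\le t\le s$ let $\pi_{t+1}$ be the value at step $t$ of $\psi(\lambda)\prod(\lambda-\theta)$, the product being over the values locked before step $t$. This quantity is not affected by transferring a value from the active to the locked set. By (5.1), the components of $\pi$ along the active coordinate vectors are those of $\phi(\lambda)$ times the same product, and $\pi^T(T_s-\lambda)=0$. Thus $\pi_1=1$ and $\|\pi\|\ge L^{-Ck}/\eta$, after $C$ is increased.

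Both $\pi/\|\pi\|$ and $W_{s+1}^Tz$ are annihilated by $M_s^T$ up to $\tilde O(\delta)$. The null space of $M_s^T$ has dimension one, and $\sigma_1(M_s)\gtrsim1$. So $W_{s+1}^Tz$ is an $\tilde O(1)$ multiple of $\pi/\|\pi\|$, up to $\tilde O(\delta)$. Comparing first entries gives $|z^Tv_1|\lesssim1/\|\pi\|+\delta$. □

THEOREM 5.2. *Let $A$ be symmetric with $\|A\|\le1$ and $\lambda_k>\lambda_{k+1}$. Suppose that the distinct values among $\lambda_1,\dots,\lambda_{k+1}$ differ by at least $\gamma\in(0,1]$, that $p\ge p_0(\gamma)$ and $k+p<n$, and that $\delta^2\le\eta\le\delta$. Then, as $\delta\to0$, with probability at least*

$$1-2k\,\eta/\delta-O(\delta^{1/5})$$

*Algorithm 4.1 stops after $O(\log(1/\delta))$ products with $A$, and its Ritz values satisfy*

$$|\theta_i-\lambda_i|\le\delta\,(\log(1/\delta))^{O(1)},\qquad i=1,\dots,k.$$

*The implied constants depend only on $n$, $k$, $p$, and $\gamma$.*

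*Proof.* Take $N$ to be a sufficiently large multiple of $\log(1/\delta)$, so that we may take $L=O(\log(1/\delta))$. For each distinct wanted eigenvalue fix a unit eigenvector $z$. We exclude three kinds of events:

- some $g_s$ or $f_s$ with $s\le N$ has norm above $L$;
- for some wanted eigenvalue, the event bounded at the end of Theorem 4.4 occurs;
- for some wanted eigenvalue, $|z^Tv_1|\le\delta^{1/2}$.

The multiplicities sum to $k$, and $v_1=g_0/\beta_0$ with $\beta_0=\tilde O(1)$. So these events have total probability at most $2k\eta/\delta+O(\delta^{1/5})$.

Suppose that the iteration stops within $N$ steps. By Lemma 5.1, each interval $J$ contains a Ritz value. By Theorem 4.4, it contains at least as many as the multiplicity. The intervals are disjoint and there are $k$ Ritz values, so the counts are exact. Lemma 4.2 gives the error bound.

It remains to show that the iteration stops. Call a cycle *quiet* if it ends with $\|b\|\le\nu\equiv\gamma/(16p^2)$. Let $\theta_{\min}$ be the smallest eigenvalue of the bordered matrix formed in the first step of a later cycle. That step increases the sum of the $k$ largest Ritz values by $\alpha-\theta_{\min}$. This is at least $\|b\|^2/4$, since the bordered matrix minus $\theta_{\min}$ is positive semidefinite. The sum stays in $[-2k,2k]$ and never decreases, so at most $16k/\nu^2+1$ cycles are not quiet.

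Call a Ritz value *upper* if it exceeds $\lambda_k-\gamma/2$. Upper values are never discarded, and their number never decreases. Put $\ell=\lceil\log_2(1/\eta)\rceil+1$. Unless the iteration stops sooner, its first $O(\ell)$ cycles contain $\ell$ consecutive quiet cycles with the same number of upper values. We choose $N$ large enough to cover them.

Consider two successive cycles in this run. Let $\theta_i$ and $b_i$ be the upper values and their entries of $b$ at the end of the first, and let $b_+$ be the vector of these $b_i$. Let $H$ be the matrix of order $k+p$ in the second cycle, and let $P_+$ be the spectral projector for its upper eigenvalues. In a quiet cycle every retained Ritz value is within $\gamma/8$ of an eigenvalue of $A$. Hence each $\theta_i$ is at least $\gamma/2$ from the eigenvalues of $H$ that are not upper.

We have $(H-\theta_i)e_i=b_ie_{k+1}$. By (4.3), the vector $x_i=q(H-\theta_i)e_i$ has last entry zero and satisfies

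$$\|x_i-e_i\|\le p^2|b_i|,\qquad \|(I-P_+)x_i\|\le\frac{\gamma}{16}\cdot\frac{2|b_i|}{\gamma}=\frac{|b_i|}{8}.$$

Let $X$ have columns $x_i$. Then $P_+X$ is a basis for $\mathcal R(P_+)$, with smallest singular value at least $1/2$ and last row of norm at most $\|b_+\|/8$. The new upper estimates therefore have norm

$$\beta\|P_+e_{k+p}\|\le\|b_+\|/2 .$$

By the end of the run all upper values are locked.

If an interval $J$ contains a Ritz value after one cycle of the run, then the next $H$ has an eigenvalue within $\nu$ of that value, and this eigenvalue is again in $J$. So an interval that is empty at the end of the run was empty throughout. Lemma 4.3(ii) would then give $|z^Tv_1|\lesssim\delta$, which has been excluded. By Theorem 4.4, each interval now contains at least as many locked values as the multiplicity. All $k$ values are therefore locked, and the iteration stops. □

## 6. An example.

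The term $\eta/\delta$ in Theorems 4.4 and 5.2 is not an artifact of the proofs. In this section we allow $\eta>\delta$.

THEOREM 6.1. *Let $k\ge2$ and $n=k+p+1$, and let $A$ be symmetric with $\lambda_1=\lambda_2>\lambda_3>\dots>\lambda_n$. Let $\delta\to0$ with $\eta/\delta\to\omega\in(0,\infty]$. The Ritz values retained in the first cycle converge almost surely to $\lambda_2,\dots,\lambda_{k+1}$, so that one copy of $\lambda_1$ is missing. The probability that Algorithm 4.1 stops with these values tends to a limit. This limit equals $1$ if $\omega=\infty$, and it is at least $c\,\omega$ for $\omega\le1$, where $c>0$ depends only on $A$ and $k$.*

*Proof.* Fix the Gaussian vectors and put $t=n-1$. Let $z$ be a unit eigenvector of $\lambda_1$ orthogonal to $g_0$. For almost every $g_0$, the exact Lanczos process started from $g_0$ spans $z^\perp$ in $t$ steps. Hence, as $\delta\to0$, the matrix $H$ tends to an unreduced tridiagonal matrix with eigenvalues $\lambda_2,\dots,\lambda_n$, and $|z^Tv_{t+1}|\to1$.

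Let $y_1,\dots,y_k$ be the leading unit eigenvectors of the limiting matrix. They depend only on $g_0$, and their last entries are nonzero. Since $z^Tv_1=0$ and $\beta_1,\dots,\beta_{t-1}$ have positive limits, (3.1) gives $z^TW_t=O(\delta)$. The first $t$ entries of $M_ty_1$ tend to zero. Multiplying (3.1) by $y_1$ therefore gives

$$\beta_t|e_t^Ty_1|/\delta\to|z^TG_ty_1| .$$

The limit is the modulus of a standard Gaussian variable $\xi$ that is independent of $g_0$. Consequently

$$\max_{i\le k}|b_i|/\delta\to K|\xi|,\qquad K=\max_{i\le k}|e_t^Ty_i|/|e_t^Ty_1|<\infty .$$

The probability of stopping tends to $\Pr(K|\xi|\le\omega)$, which has the stated properties. □

The eigenvalues and $p$ may be chosen to satisfy the hypotheses of Theorem 5.2. Thus no tolerance with $\eta/\delta\to\infty$ is safe for all the matrices covered by that theorem. A larger tolerance may still succeed for a particular matrix, as it does in the experiments of [11].

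## 7. Other approaches to multiple eigenvalues.

McCombs and Stathopoulos [12] address missed eigenvalues by validating the computed set with additional runs of the eigensolver. Theorem 4.4 shows that, in the present model, a sufficiently small tolerance performs this check for the copies of an eigenvalue already found. Van Dorsselaer, Hochstenbach, and van der Vorst [4] use the randomness of the starting vector and the Lanczos polynomials to bound extreme eigenvalues. Lemma 5.1 is in the same spirit, but the starting vector alone carries no information about multiplicity.

The closest results concern a single random perturbation of $A$, made before the iteration starts. Alperovich, Druinsky, and Toledo [1] use such a perturbation to disperse multiple eigenvalues. Meyer, Musco, and Musco [13] prove that it makes single vector Krylov methods effective for low-rank approximation. Kressner and Shao [10] prove convergence to a whole null space. Small blocks are analyzed in [3, 14].

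These analyses treat an exact Krylov space of a fixed matrix, and they bound the dimension needed for a good approximation. Here the errors are new at every step, the basis is restarted and locked adaptively, and the question is whether the stopping test can be passed too soon. Kressner and Shao also report an unrestarted experiment in which rounding errors produce only some of the copies. This is consistent with Theorem 5.2, which lets the iteration restart until its Ritz estimates fall below the error level.

The chi distribution has a familiar source. Reducing a symmetric Gaussian matrix of order $m$ to tridiagonal form produces chi distributed subdiagonals with $m-1,\dots,1$ degrees of freedom [5, 18]. One therefore expects the law in Theorem 3.1 for an unrestarted process applied to a fixed Gaussian perturbation of $A$. What we have not found in the literature is that the law survives fresh errors and adaptive restarting, or that it controls the stopping test.

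The spurious copies produced by the Lanczos process without reorthogonalization [2, 8, 9] are a different phenomenon. They approximate the same eigenvector, whereas the Ritz vectors considered here are orthogonal to working accuracy.

## 8. Conclusions.

Under Gaussian errors and the hypotheses of Theorem 4.4, the Ritz estimates of an incomplete set of copies are bounded below by a random multiple of the error level. The law of that multiple depends asymptotically only on the number of missing copies. A tolerance somewhat below the error level therefore makes the iteration wait. For the symmetric matrices and numbers of shifts in Theorem 5.2, it terminates with every wanted copy, and the failure probability is of the order of tolerance divided by error level. The relevant level is the error in one component, which is smaller than the norm of the error by a factor of about $\sqrt n$.

The analysis has limits. It concerns exact multiplicities and exact operations on the projected matrix, and its lower order terms are too pessimistic for numerical use. We have not determined whether the condition on $p$ can be removed for eigenvalues other than the largest. Nor have we treated eigenvalues whose left and right eigenspaces differ. In that case the missing copies affect the inner products to first order, and the proof of Theorem 3.1 does not apply.
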